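# Limits of Approximation and of Linear Models for Precedence-Constrained Arborescences with Waiting Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Precedence-Constrained Minimum-Cost Arborescence problem with Waiting Times was introduced by Chou, Dell'Amico, Jamal and Montemanni, who proved it NP-hard and asked for better formulations. We determine its polynomial-time approximability for positive arc costs. On $n$ vertices, ratio $n-\sqrt n/10$ is achievable, while ratio $n-n^{1/2+\varepsilon}$ is NP-hard for every fixed $\varepsilon\in(0,1/2)$. We also show, without any complexity assumption, that a linear program whose optimal solutions project onto the convex hull of the optimal arborescences may need $2^{\Omega(n\log\log n)}$ inequalities. This holds even when the precedences form a total order and the costs, written in binary, form a metric. Without waiting times, $2^{O(n)}$ inequalities always suffice.

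## 1 Introduction

The *Minimum-Cost Arborescence problem* asks for a cheapest spanning tree directed away from a root $r$ in a directed graph with $n$ vertices. It is solvable in polynomial time [2, 3]. The *Precedence-Constrained Minimum-Cost Arborescence problem* (PCMCA) [4] adds a set $R$ of pairs $(s,t)$, each of which forbids $t$ from being an ancestor of $s$.

In the version *with Waiting Times* (PCMCA-WT), due to Chou et al. [1], costs are travel times. A flow spreads from the root and may wait, and it must not enter $t$ before $s$ when $(s,t)\in R$. Both travel and waiting are paid for. The two problems are relaxations of the *Sequential Ordering Problem* (SOP), in which the tree must be a path.

Chou et al. prove that both problems are NP-hard. Their model for the PCMCA solves all their benchmark instances. Their three models for the PCMCA-WT leave large gaps, and they conclude that better formulations are needed. Later work gives a branch-and-bound algorithm for the PCMCA [5], and compact and constraint programming models for the PCMCA-WT [6, 7]. We know of no published approximation threshold or lower bound on model size for the PCMCA-WT.

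Several other lines of work are relevant. In *scheduling with AND/OR precedence constraints*, a job waits for all of its predecessors or for one of them. Earliest start times can be computed efficiently for positive time lags [8], whereas minimizing the number of jobs needed to reach a target is hard to approximate [9]. We use this viewpoint, with the choice of a parent as an OR and the precedences as an AND.

For the *Channel Assignment problem*, Socała [10] encodes a formula of size $N$ on $O(N/\log N)$ vertices. We borrow his ideas of storing literal occurrences in the digits of large numbers, selecting them through matchings, and using complementary weights. His running-time bound assumes the Exponential Time Hypothesis, which a recent preprint reports to be false [11]. Nothing here assumes that hypothesis.

Lower bounds for *extended formulations* rest on the theorem of Yannakakis [12, 13]. Göös, Jain and Watson [14] proved a bound of $2^{\Omega(n/\log n)}$ for independent set polytopes. We apply their main technical theorem to networks of logarithmic degree.

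For positive arc costs, we prove the following:

1. Approximating the optimal value within $n-n^{1/2+\varepsilon}$ is NP-hard. Unless P = NP, no relaxation solvable in polynomial time has a worst-case ratio this small.
2. A polynomial-time algorithm achieves ratio $n-\sqrt n/10$. Hence, unless P = NP, the leading term and the exponent $1/2$ are both tight.
3. Exact linear models, defined in Section 3, may need $2^{\Omega(n\log\log n)}$ inequalities, even for a total order and metric costs written in binary.

Section 2 proves the first two results and Section 3 the third. Section 4 gives conclusions. Appendix A shows that the three linear relaxations in [1] have unbounded ratio on seven vertices.

## 2 Approximating the PCMCA-WT

An instance consists of a directed graph $G=(V,A)$ with $n=|V|\ge2$, a root $r$, **positive integer** costs $c_{ij}$, and a precedence graph $(V,R)$. As in [1], no arc of $A$ or $R$ enters $r$. We write $[k]=\{1,\dots,k\}$.

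A *solution* gives each $j\ne r$ a parent $p(j)$ with $(p(j),j)\in A$, and gives each vertex a time, such that

$$d_r=0,\qquad d_j\ge d_{p(j)}+c_{p(j)j}\quad(j\ne r),\qquad d_t\ge d_s\quad((s,t)\in R).$$

Since costs are positive, the parents automatically form an arborescence that is feasible for the PCMCA. The *duration* of $j$ is $d_j-d_{p(j)}$, which is its arc cost plus its waiting time. The *value* of a solution is the sum of the durations, and $z^*$ is the optimal value. The *makespan* is $\max_j d_j$. It is at least every duration and at most the value.

Our algorithms need the costs to be positive. If all costs are zero and the ancestor condition is imposed separately, as in the models of [1], then feasibility is already NP-hard by the proof of [1, Theorem 1].

As an example, take arcs $(r,a)$ and $(a,y_1),\dots,(a,y_m)$ of cost 1, an arc $(r,h)$ of cost $C\ge2$, and precedences $(h,y_i)$. Entering every vertex as early as possible gives value $1+C+m(C-1)$. Postponing $a$ to time $C-1$ gives value $2C-1+m$. The difficulty lies in deciding which vertices can be postponed together.

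### 2.1 Computational Complexity

We use the gap form of the hardness of graph coloring, due to Feige and Kilian [15] and derandomized by Zuckerman [16, proof of Theorem 1.2]:

> For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish $N$-vertex graphs of chromatic number at most $N^\delta$ from those in which every independent set has at most $N^\delta$ vertices.

**Theorem 1.** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to approximate the optimal value of the PCMCA-WT within $n-n^{1/2+\varepsilon}$. This holds on feasible instances in which one arc costs $n^2$, all other arcs cost 1, and the precedence graph has no directed path with two arcs.*

*Proof.* By reduction from the problem above, with $\delta=\varepsilon/2$. Let $H$ be the given graph and $k=\lfloor N^\delta\rfloor$. Create the following vertices:

- $r$, $g$ and $h$;
- $u_{vi}$, $a_{vi}$ and $b_{vi}$, for $v\in V(H)$ and $i\in[k]$;
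- $y_{vl}$, for $v\in V(H)$ and $l\in[N]$.

Thus $n=N^2+3kN+3$. Over all values of the indices, let

$$\begin{aligned}
A={}&\{(r,g),(g,h)\}\cup\{(r,u_{vi}),(h,u_{vi}),(r,a_{vi}),(h,a_{vi})\}\\
&\cup\{(u_{vi},b_{vi}),(a_{vi},b_{vi}),(u_{vi},y_{vl})\},\\
R={}&\{(u_{wi},a_{vi}):w\text{ adjacent to }v\}\cup\{(b_{vi},g)\}\cup\{(h,y_{vl})\}.
\end{aligned}$$

Arc $(g,h)$ costs $C=n^2$ and every other arc costs 1. The instance is feasible: enter all $u$ and $a$ vertices at time 1, then the $b$ vertices, then $g$, $h$ and the $y$ vertices.

Suppose that $H$ has a proper coloring with $k$ colors. Set $d_g=2$ and $d_h=C+2$.

- If $v$ has color $i$, enter $a_{vi}$ from $r$ at time 1 and $u_{vi}$ from $h$ at time $C+3$. Otherwise exchange the roles of $a_{vi}$ and $u_{vi}$.
- Enter $b_{vi}$ at time 2 from the earlier of these two vertices.
- Enter $y_{vl}$ at time $C+4$ from $u_{vi}$, where $i$ is the color of $v$.

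If $a_{vi}$ has time 1, then no neighbor $w$ of $v$ has color $i$, so $u_{wi}$ has time 1 too. The other precedences are immediate. Hence $z^*\le C+n-1$.

Now suppose that all independent sets have at most $N^\delta$ vertices. Take any solution and let

$$I_i=\{v:d_{u_{vi}}>d_g\}.$$

For $v\in I_i$, the parent of $b_{vi}$ must be $a_{vi}$, because $d_{b_{vi}}\le d_g$. Every neighbor $w$ of $v$ then satisfies $d_{u_{wi}}\le d_{a_{vi}}<d_g$. So $I_i$ is independent, and the sets $I_i$ cover at most $N^{2\delta}$ vertices.

If $v$ is uncovered, each $y_{vl}$ has time at least $d_g+C$, while its parent has time at most $d_g$. Therefore

$$z^*\ge N(N-N^{2\delta})C\ge(n-7N^{1+2\delta})C\ge(n-7n^{1/2+\delta})C.$$

Since $C/(C+n-1)\ge1-1/n$, the ratio between the two cases is at least $n-8n^{1/2+\delta}$. For large $n$ this exceeds $n-n^{1/2+\varepsilon}$. ∎

### 2.2 An Earliest-Time Algorithm

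The next proposition is a form of the earliest-start computation for AND/OR networks [8]. We prove it for completeness.

**Proposition 1.** *Given $A'\subseteq A$ and release times $\rho_j\ge0$ for $j\ne r$, one can decide in polynomial time whether some solution uses only arcs of $A'$ and satisfies $d_j\ge\rho_j$. If so, one can find an earliest such solution, that is, one that minimizes all times simultaneously.*

*Proof.* Write $s\preceq j$ if $s=j$ or the precedence graph has a path from $s$ to $j$. Start with $X=\{r\}$ and $d_r=\tau=0$. While $X\ne V$, compute for the vertices outside $X$

$$a_s=\max\bigl\{\rho_s,\ \min\{d_i+c_{is}:i\in X,\ (i,s)\in A'\}\bigr\},\qquad b_j=\max\{a_s:s\notin X,\ s\preceq j\}.$$

Choose $j\notin X$ with smallest $b_j$, and report infeasibility if $b_j=\infty$. Otherwise replace $\tau$ by $\max\{\tau,b_j\}$. Add to $X$ every $s\notin X$ with $s\preceq j$, giving it time $\tau$ and a parent that attains the minimum in $a_s$. Times never decrease, and no vertex is added before its predecessors. A completed run therefore produces a solution.

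Let $d'$ be the times of any solution that meets the restrictions. We show by induction that $d_i\le d'_i$ on $X$ and that $\tau\le d'_s$ outside $X$. Let $j'\notin X$ minimize $d'$. Every $s\notin X$ with $s\preceq j'$ has $d'_s=d'_{j'}$. Its parent in that solution is strictly earlier, so it lies in $X$, and $a_s\le d'_s$. Thus $b_j\le b_{j'}\le d'_{j'}$. The run does not report infeasibility, and the claim is preserved. ∎

Let $e_j$ be the times of the earliest solution without restrictions, and let $D=\max_j e_j$. Then $D\le z^*$, and this solution has value at most $(n-1)D$. It is therefore an $(n-1)$-approximation.

### 2.3 A Postponement Algorithm

Let $V^-=\{j:e_j<0.5D\}$ and $V^+=\{j:e_j\ge0.9D\}$. For $a\in V^-\setminus\{r\}$ let

$$N(a)=\{j\in V^+:(a,j)\in A,\ c_{aj}\le0.2D\}.$$

**Algorithm 1.** Return the best of the following solutions.

1. The earliest solution.
2. For each $a\in V^-\setminus\{r\}$, compute the earliest solution with release time $0.7D$ at $a$, and call its makespan $D_a$. Keep its times, and make $a$ the parent of every vertex in $N(a)$.
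3. For each $\tau\in\{0\}\cup\{D_a:a\in V^-\setminus\{r\}\}$ and each $B\subseteq V$ with $|B|\le5$, let
$$X=V^+\setminus\Bigl(B\cup\bigcup_{a:\,D_a\le\tau}N(a)\Bigr).$$
Compute the earliest solution that uses no arc from $V^-$ to $X$, if one exists.

**Theorem 2.** *On feasible instances with positive integer costs, Algorithm 1 runs in polynomial time and returns a solution of value at most $(n-\sqrt n/10)\,z^*$.*

*Proof.* Proposition 1 is applied $O(n^6)$ times.

We first check that step 2 produces solutions. Adding $0.7D-e_a$ to every $e_j$ with $j\ne r$ gives a solution in which $a$ has time $0.7D$. So the restricted earliest solution exists and gives $a$ exactly this time. Every $j\in N(a)$ has time at least $e_j\ge0.9D$, so $a$ is an admissible parent.

Step 1 already gives the bound in three cases:

- If $n\le100$, then $n-1\le n-\sqrt n/10$.
- If $n>100$ and $z^*>1.1D$, its ratio is at most $n/1.1\le n-\sqrt n/10$.
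- If $|V\setminus V^+|\ge\sqrt n$, its value is at most $\sum_je_j\le(n-\sqrt n/10)D$.

Assume that none of these applies. In particular $|V^-|<\sqrt n$. Let $Y$ be the union of the sets $N(a)$ with $D_a\le z^*$.

Suppose that $|Y|\ge n/2$. Then some $a$ has $D_a\le z^*$ and $|N(a)|\ge\sqrt n/2$. In the corresponding solution of step 2, all durations are at most $z^*$, and those in $N(a)$ are at most $z^*-0.7D$. Its value is at most $nz^*-0.35\sqrt n\,D$.

Suppose instead that $|Y|<n/2$. Fix an optimal solution, with times $d^*$, and let $B$ be its set of vertices of duration greater than $0.2D$. Since $z^*\le1.1D$, we have $|B|\le5$. Step 3 therefore examines $X=V^+\setminus(B\cup Y)$, and

$$|X|\ge n/2-\sqrt n-5\ge\sqrt n.$$

The optimal solution uses no arc $(a,j)$ from $V^-$ to $X$. Such an arc would have $c_{aj}\le0.2D$ and $d^*_a\ge d^*_j-0.2D\ge0.7D$. Then $a\ne r$, and $D_a\le z^*$ by Proposition 1, which would put $j$ in $Y$.

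The solution computed for $X$ therefore exists, and its times lie between $e$ and $d^*$. Each vertex of $X$ has a parent of time at least $0.5D$. The value is at most $nz^*-0.5\sqrt n\,D$.

In both cases, $D\ge z^*/1.1$ completes the proof. ∎

## 3 Exact Linear Models for the PCMCA-WT

For an instance $I$, let $\mathcal O(I)$ be the convex hull of the incidence vectors $x$ of the arborescences that occur in optimal solutions. An *exact linear model* is a linear program whose set of optimal solutions projects, in the variables $x$, onto $\mathcal O(I)$. It may have any additional variables, and its coefficients may depend on $I$ in any way. Its *size* is its number of inequalities.

If a model of [1] is strengthened until its relaxation is the convex hull of its feasible solutions, the result is an exact linear model.

The SOP and the PCMCA have exact linear models of size $2^{O(n)}$. Both admit dynamic programs over vertex subsets, which convert into linear programs by [17]. For the PCMCA, consider an arborescence on a set $W$ with root $v$ and $|W|\ge2$. It splits into an arc $(v,u)$ and two arborescences rooted at $v$ and $u$. It is feasible exactly when both pieces are feasible and no $s\in W\setminus\{v\}$ has $(s,v)\in R$.

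When $R$ is a total order, both problems are trivial. The SOP has one candidate path, and in the PCMCA each vertex takes its cheapest earlier parent. We show that, with waiting times, even this case needs more than $2^{O(n)}$ inequalities.

### 3.1 Two-Sided Systems

Fix an alphabet $\Sigma=\{0,\dots,|\Sigma|-1\}$ with $|\Sigma|\ge2$. A *two-sided system of order $m$* consists of:

- a set $E$ of cells;
- two partitions of $E$, each into at most $m$ *parts* of at most $b$ cells, where $|\Sigma|^b\le m^{1/4}$;
- a nonempty set $\Gamma_W\subseteq\Sigma^W$ for each part $W$.

An assignment $\xi\in\Sigma^E$ is *valid* if $\xi|_W\in\Gamma_W$ for every part of both partitions.

We first rewrite such a system as equations on an array $(a_{tv})\in[S]^{T\times k}$:

$$\sum_{t=1}^T f_{te}\bigl(a_{t,\pi_t(e)}\bigr)=0\qquad\forall e\in[2k].\tag{1}$$

Here each $f_{te}:[S]\to\mathbb Z$ is a table. Each $\pi_t:[2k]\to[k]$ is bijective on $\{1,\dots,k\}$ and on $\{k+1,\dots,2k\}$.

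**Proposition 2.** *From a two-sided system of order $m$, one can construct in polynomial time equations (1) with $k\le S$ and $ST=O(m)$. Each part $W$ receives an array position and a decoding map $\delta_W:[S]\to\Gamma_W$ such that:*

*(a) for every array satisfying (1), the decoded entries are the restrictions $\xi|_W$ of a valid assignment $\xi$;*

*(b) every valid assignment arises in this way from an array that satisfies (1) and has distinct entries within each row.*

*Proof.* Choose a prime $q$ with $m^{1/4}\le q\le2\lceil m^{1/4}\rceil$. Put

$$S=q^2,\qquad k=q\lfloor q/2\rfloor,\qquad T=3\lceil m/k\rceil+k.$$

Then $k\le S\le3k$ and $k=\Theta(\sqrt m)$, so $ST=O(m)$.

Distribute the parts of the first partition among *blocks* $1,\dots,k$, and those of the second among blocks $k+1,\dots,2k$. Put at most $\lceil m/k\rceil$ parts in each block. For each pair of blocks on opposite sides, divide their common cells into *packets* of $b$ cells, with at most one smaller packet. The packets partition $E$, and each block contains at most $\lceil m/k\rceil+k$ of them.

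Form a bipartite multigraph on the blocks. Each packet is an edge between its two blocks. For $e\in[k]$, each part in block $e$ or block $e+k$ is an edge between these two blocks. All degrees are at most $T$. Add dummy edges to make the multigraph $T$-regular, and split it into $T$ perfect matchings by Kőnig's theorem. Number the edges of matching $t$ by $[k]$, and let $\pi_t(e)$ be the edge at block $e$. The edges are now the array positions.

Identify $[S]$ with $\mathbb F_q^2$. Give each $v\in[k]$ a linear form $\lambda_v(\alpha,\alpha')=\alpha+\nu_v\alpha'$, using each coefficient $\nu_v\in\mathbb F_q$ exactly $\lfloor q/2\rfloor$ times. Decode an entry in column $v$ by applying $\lambda_v$ and then a fixed surjection from $\mathbb F_q$. The surjection is onto $\Gamma_W$ for a part $W$, and onto $\Sigma^P$ for a packet $P$. It exists because $|\Sigma|^b\le q$.

Number the cells, and represent a partial assignment $\zeta$ by the integer $\sum_i\zeta_i|\Sigma|^i$. Equation $e$ is the sum of the integers decoded from the parts of block $e$, minus the sum of those decoded from its packets. The other edges at $e$ contribute zero. By uniqueness of base-$|\Sigma|$ expansions, the equation holds exactly when the parts and packets of the block agree on every cell. This proves (a), with $\xi$ read from the packets.

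For (b), it suffices to realize any prescribed values of $\lambda_1,\dots,\lambda_k$ at distinct points. Each prescription is a line in $\mathbb F_q^2$. Any $s$ of these lines include $h=\lceil2s/q\rceil\le q$ lines of different directions. These cover at least

$$hq-\binom h2\ge hq/2\ge s$$

points. Hall's theorem gives distinct representatives. ∎

### 3.2 A Totally Ordered Instance

**Proposition 3.** *From equations (1) with $k\le S$, one can construct in polynomial time an integer $Z$ and a PCMCA-WT instance with $O(ST)$ vertices, a total order $R$, and positive integer costs given by a symmetric metric. The instance has vertices $\sigma_{tv}$ and $\mu_{ta}$ such that:*

*(a) every solution of value at most $Z$ has value exactly $Z$, and there is an array satisfying (1) for which the parent of each $\sigma_{tv}$ is $\mu_{t,a_{tv}}$;*

*(b) every array that satisfies (1) and has distinct entries within each row arises in this way.*

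*Proof.* Each equation is evaluated along two paths of the arborescence, called *tracks*, with opposite signs. In round $t$, a track passes through one of $S$ shared *slots* and collects a table entry. Two *guards* force it to use the slot named by the array.

*Construction.* For $e\in[2k]$ put $\pi_t(e+2k)=\pi_t(e)$ and $f_{t,e+2k}=-f_{te}$. Track $j\in[4k]$ belongs to *bank* $\beta_j=\lfloor(j-1)/k\rfloor\in\{0,1,2,3\}$. Thus $\pi_t$ is bijective on each bank. Define

$$F=1+\sum_{t,j}\max_a|f_{tj}(a)|,\qquad Q=20S,\qquad U_t=16FQ^{2t},\qquad N_t=QU_{t-1},$$

$$\kappa_j=j\sum_{t=0}^TU_t+\beta_jS\sum_{t=1}^TN_t.$$

The root $o_0=r$ forms layer 0. Every other vertex has a layer, a list of parents and an offset $\theta$, as in the table. The indices range over $t\in[T]$, $a\in[S]$, $v\in[k]$, $j\in[4k]$, $e\in[2k]$ and $\beta\in\{0,1,2,3\}$.

| Vertex | Layer | Listed parents | Offset $\theta$ |
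|---|---|---|---|
| $o_\ell$, $\ell\in[2T+2]$ | $\ell$ | $o_{\ell-1}$ | $0$ |
| $u_{0j}$ | $1$ | $r$ | $jU_0$ |
| $\mu_{ta}$ | $2t-1$ | $o_{2t-2}$ | $aN_t$ |
| slot $s_{t\beta a}$ | $2t$ | all $u_{t-1,j}$ with $\beta_j=\beta$ | $(\beta S+a)N_t$ |
| $\sigma_{tv}$ | $2t$ | all $\mu_{ta}$ | $(v+3)SN_t$ |
| $u_{tj}$ | $2t+1$ | all $s_{t\beta_ja}$ | $jU_t$ |
| guards $g^\pm_{tj}$ | $2t+1$ | $\sigma_{t,\pi_t(j)}$ | $jU_t+(\beta_j-\pi_t(j)-3)SN_t+(j\pm\frac12)U_{t-1}$ |
| $y_{e1},y_{e3}$ | $2T+2$ | $u_{Te}$ | $eU_T-\kappa_e$ |
| $y_{e2}$ | $2T+2$ | $u_{T,e+2k}$ | $eU_T-\kappa_{e+2k}$ |

The order $R$ runs through the layers in turn. Layer $\ell$ starts with $o_\ell$ and continues as follows, skipping vertices that do not exist:

- Layer $2t+1$ has the triples $g^-_{tj},u_{tj},g^+_{tj}$ by increasing $j$, then the $\mu_{t+1,a}$ by increasing $a$.
- Layer $2t$, for $t\in[T]$, has the slots by increasing $\beta S+a$, then the $\sigma_{tv}$ by increasing $v$.
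- The last layer has the triples $y_{e1},y_{e2},y_{e3}$ by increasing $e$.

Let $\Lambda=F+\sum_{i\ne r}|\theta(i)|$ and $K=3\Lambda$. The distance between a vertex $i$ and a listed parent is $K+\theta(i)$. For the pair $s_{t\beta_ja},u_{tj}$, add the *table term* $f_{tj}(a)$. All other pairs have distance $K+\Lambda$. All distances lie in $[2\Lambda,4\Lambda]$, so they form a metric.

Every pair of vertices is an arc, directed forward in the order, whose cost is its distance. Put $Z=\sum_{i\ne r}(K+\theta(i))$.

*Phases.* The *phase* of a vertex $i$ in layer $\ell$ is $\phi(i)=d_i-\ell K$. Along a listed arc, the phase increases by the offset, the waiting time and any table term.

Consider any choice of listed parents and nonnegative waiting times of total less than $F$, whether or not it respects $R$. We claim that

$$|\phi(u_{tj})-jU_t|\le U_t/4.\tag{2}$$

This is clear for $t=0$. For $t\ge1$, let $u_{tj}$ have parent $s_{t\beta_ja}$ and grandparent $u_{t-1,j'}$. By induction,

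$$\phi(u_{tj})=jU_t+(\beta_jS+a)N_t+j'U_{t-1}+\eta,\qquad|\eta|\le\tfrac14U_{t-1}+2F\le\tfrac38U_{t-1}.\tag{3}$$

Since $0<j'U_{t-1}+\eta<N_t$ and $(4S+1)N_t\le U_t/4$, inequality (2) follows.

Define $a_{tv}$ by letting $\mu_{t,a_{tv}}$ be the parent of $\sigma_{tv}$. Adding offsets along the path to a guard gives

$$\phi(g^\pm_{tj})=jU_t+(\beta_jS+a_{t,\pi_t(j)})N_t+(j\pm\tfrac12)U_{t-1}+\omega^\pm,\qquad0\le\omega^\pm<F,\tag{4}$$

where $\omega^\pm$ is the waiting time on that path.

*Proof of (a).* Take a solution of value at most $Z$. Its table terms sum to more than $-F$. An unlisted arc into $i$ costs at least $K+\theta(i)+F$. So only listed arcs are used, and the total waiting time is less than $F$.

The order puts $u_{tj}$ between its guards. Equations (3) and (4) give

$$\bigl|(a-a_{t,\pi_t(j)})Q+(j'-j)\bigr|\le\tfrac12+\tfrac38+\tfrac1{16}<1.$$

The left side is an integer and $|j'-j|<Q$. Hence $a=a_{t,\pi_t(j)}$ and $j'=j$.

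The table terms of tracks $e$ and $e+2k$ therefore cancel. The arc costs sum to exactly $Z$, so there is no waiting.

Let $\Phi_e$ be the left side of equation $e$ in (1), and let $H_e=\sum_ta_{t,\pi_t(e)}N_t$. Summing along the two tracks gives

$$\phi(y_{e1})=\phi(y_{e3})=eU_T+H_e+\Phi_e,\qquad\phi(y_{e2})=eU_T+H_e-\Phi_e.\tag{5}$$

The order of these three vertices forces $\Phi_e=0$.

*Proof of (b).* Give $\sigma_{tv}$ the parent $\mu_{t,a_{tv}}$. Join $u_{t-1,j}$ to $u_{tj}$ through the slot $s_{t\beta_ja}$ with $a=a_{t,\pi_t(j)}$. The entries in a row are distinct and $\pi_t$ is bijective on each bank, so no slot is used twice. Give every remaining vertex any listed parent, and use no waiting. The table terms cancel, so the value is $Z$.

It remains to check $R$. All phases have absolute value at most $\Lambda$, so the layers are entered in order. Each $o_\ell$ has phase 0.

In layer $2t+1$, triple $j$ has phases within $U_t/4$ of $jU_t$. Its members are in order by (3) and (4). The vertices $\mu_{t+1,a}$ follow, with phases $aQU_t\ge(4k+1)U_t$.

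In layer $2t$, inequality (2) puts the phase of $s_{t\beta a}$ strictly between $(\beta S+a)N_t$ and $(\beta S+a+1)N_t$. The phase of $\sigma_{tv}$ is $((v+3)S+a_{tv})N_t$. This is at least $(4S+1)N_t$ and increases with $v$.

In the last layer, apply (5) with $\Phi_e=0$ and $0\le H_e\le2SN_T<U_T$. ∎

**Theorem 3.** *A 3-SAT formula with $N$ clauses reduces in polynomial time to a PCMCA-WT instance with $O(N/\log N)$ vertices, a total order, and metric costs written in binary. In particular, this special case is NP-hard.*

*Proof.* With a linear increase in size, assume that each clause has at most three literals and each variable occurs at most three times [18]. Let the cells be the occurrences, with $\Sigma=\{0,1\}$, and put $b=\lfloor\frac15\log_2N\rfloor$.

Form the first partition by greedily packing the occurrences of whole variables into parts of at most $b$ cells. Allow the assignments that are consistent on each variable. Form the second by packing whole clauses, and allow the assignments that satisfy them.

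For large $N$ this is a two-sided system of order $\Theta(N/\log N)$. By Propositions 2 and 3, the formula is satisfiable if and only if $z^*\le Z$. ∎

### 3.3 The Size of an Exact Model

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. A graph is *$h$-routable* if it has $2h+1$ terminal nodes such that any disjoint pairs of terminals can be joined by edge-disjoint paths. We use three published results.

**Yannakakis [12, 13].** Suppose that a polyhedron with $s$ inequalities projects onto a polytope. Then every matrix of slacks of valid inequalities at points of that polytope has nonnegative rank at most $s+1$.

**Göös, Jain and Watson [14, Theorem 2].** There are fixed finite sets $\Sigma,\Sigma'$ and a function $\gamma:\Sigma\times\Sigma'\to\{0,1\}$ with the following property. Take a connected $h$-routable graph with edge set $E$, and give its nodes labels in $\{0,1\}$ with odd sum. For $\xi\in\Sigma^E$ and $\zeta\in(\Sigma')^E$, call a node *violated* if the sum of $\gamma(\xi_i,\zeta_i)$ over its incident edges $i$ differs from its label modulo 2. The number $\operatorname{viol}(\xi,\zeta)$ of violated nodes is odd, and the matrix $\operatorname{viol}(\xi,\zeta)-1$ has nonnegative rank $2^{\Omega(h)}$.

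**Beneš [19].** Every permutation of $[\Delta]^L$ is a composition of $2L-1$ permutations that change, respectively, only coordinate $1,2,\dots,L,\dots,2,1$.

**Theorem 4.** *For infinitely many $n$, there is an $n$-vertex PCMCA-WT instance whose exact linear models all have size $2^{\Omega(n\log\log n)}$. Its precedences form a total order. Its costs are positive integers with polynomially many bits, given by a symmetric metric.*

*Proof.* Take a large integer $\Delta$ and put $L=1+\lceil8\Delta\log|\Sigma|/\log\Delta\rceil$. Build a graph with stages $0,\dots,2L-1$.

Stage 0 has a node for each word in $[\Delta]^L$. Stages $1,\dots,2L-1$ correspond to the coordinates $1,\dots,L,\dots,1$. Each has a node for every class of $\Delta$ words that differ only in that coordinate. For each word, join its nodes in consecutive stages, and join its node in the last stage to its node in stage 0.

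By Beneš's theorem, any permutation of the stage-0 nodes can be routed once around the stages without sharing edges. The graph is therefore connected and $h$-routable with $h=\lfloor(\Delta^L-1)/2\rfloor$. Fix any node labeling with odd sum.

Divide stage 0 into *bundles* of $\Delta$ nodes, and let every other node be a bundle by itself. Each bundle is incident to $2\Delta$ edges, and every edge joins an even stage to an odd stage. The edge sets of the even bundles and those of the odd bundles thus form two partitions of $E$. Each partition has

$$m=L\Delta^{L-1}\ge|\Sigma|^{8\Delta}$$

parts. With $\Gamma_W=\Sigma^W$, this is a two-sided system of order $m$ in which every assignment is valid.

Propositions 2 and 3 give an instance $I$ with $n=\Theta(m)$ vertices and optimal value $Z$. Every optimal arborescence decodes to some $\xi\in\Sigma^E$, and every $\xi$ occurs.

Fix $\zeta\in(\Sigma')^E$. For a part $W$, let $(t_W,v_W)$ be its array position. Let $\psi_W(a,\zeta)$ count the violated nodes of its bundle when $\xi|_W=\delta_W(a)$. Consider the inequality

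$$\sum_W\sum_{a\in[S]}\psi_W(a,\zeta)\,x_{\mu_{t_Wa},\,\sigma_{t_Wv_W}}\ge1.\tag{6}$$

At an optimal arborescence that decodes to $\xi$, the left side equals $\operatorname{viol}(\xi,\zeta)$. So (6) is valid for $\mathcal O(I)$, and its slack is $\operatorname{viol}(\xi,\zeta)-1$.

The optimal face of an exact linear model is described by the model's constraints and one more equation, and it projects onto $\mathcal O(I)$. By the first two cited results, the model has size $2^{\Omega(h)}$. Finally, $L=\Theta(\Delta/\log\Delta)$ and $\log m=\Theta(\Delta)$, so

$$h=\Omega(m\Delta/L)=\Omega(m\log\Delta)=\Omega(n\log\log n).\qquad∎$$

## 4 Conclusions

Unless P = NP, the best polynomial-time approximation ratio for the PCMCA-WT with positive costs is $n-n^{1/2+o(1)}$. The same limit applies to lower bounds computed in polynomial time. This nearly determines how far the worst-case ratio of the relaxations in [1] can be improved. It is unbounded as they stand. The single valid inequality "objective $\ge D$" reduces it to at most $n-1$. Unless P = NP, no strengthening solvable in polynomial time reaches $n-n^{1/2+\varepsilon}$.

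Although the PCMCA-WT is a relaxation of the SOP, its exact linear models can be larger than any fixed exponential in $n$. Listing the optimal arborescences gives size $2^{O(n\log n)}$, and we have not closed the gap between this and Theorem 4. Theorem 4 also uses large costs. We leave open whether it holds for polynomially bounded ones.

## Appendix A. The linear relaxations of [1] have unbounded ratio on seven vertices

Take vertices $r,a_1,a_2,b_1,b_2,s,t$, with precedences $(s,b_i)$ and $(t,a_i)$ for $i=1,2$. The arcs $(r,a_i)$, $(r,b_i)$, $(a_i,s)$ and $(b_i,t)$ cost 1. Every other arc that neither enters $r$ nor reverses a precedence costs $C$.

A solution using only arcs of cost 1 would have

$$d_s>d_{a_i}\ge d_t>d_{b_j}\ge d_s$$

for some $i$ and $j$. This is impossible, so $z^*\ge C$.

Set $x=1$ on the arcs $(r,a_i)$ and $(r,b_i)$, set $x=1/2$ on the arcs $(a_i,s)$ and $(b_i,t)$, and set $x=0$ elsewhere. This is the average of two arborescences feasible for the PCMCA. It therefore satisfies the in-degree and set-based constraints, and it supports the flows of the multi-commodity model.

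Set $d_j=1$ for all $j\ne r$, and set all waiting variables $w_j$ and linearization variables $z_{ij}$ to zero. For any $M\ge1$, the constraints

$$d_j\ge d_i-M+(M+c_{ij})x_{ij},\qquad w_j\ge d_j-d_i-M+(M-c_{ij})x_{ij}$$

hold. So do the precedence inequalities, the bounds on $z$, and the strengthening $\sum_iz_{ij}\le d_j-\sum_ic_{ij}x_{ij}$.

The relaxations of the MCF, DA and AAC models of [1] thus have value at most 6. Their ratio is at least $C/6$.
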